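# Estimating a smooth distribution function when heteroscedastic normal errors have unknown variances

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk bound of Wang, Fan and Wang (2010) for deconvolving a distribution function requires the error distribution of every observation to be known. We remove this requirement for normal errors whose variances are arbitrary below a known bound. Each unit is measured a fixed number of times, at least twice, and the target density belongs to a Hölder class of known order $a>0$, with no tail condition. For every sample size and every list of variances, we determine up to constants the pointwise minimax mean squared error of an oracle that knows the list but not which variance belongs to which unit. We then construct an estimator that is not given the list. It matches the oracle up to a constant when $a\ge 1/2$, and up to a factor of order $(\log n)^{(1-2a)/4}$ when $a<1/2$. This factor cannot be improved. We also determine the minimax risk with fully known variances, which can be smaller by a power of $n$.

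**Keywords:** Smooth distribution function; Deconvolution; Heteroscedasticity; Replicated measurements; Minimax risk; Adaptation

## 1. Introduction

The precision of a measurement often changes from one unit to the next, and it is rarely known exactly. In assays, dietary surveys and pressure mapping, it has to be judged from a few repeated readings of the same unit. A variance estimated from two or three readings stays inaccurate however many units are sampled. This matters in deconvolution, because a small number of precise observations may carry most of the information, and an imprecise unit can look precise by chance.

For a common, known error distribution, Fan (1991) studied estimation of a distribution function by integrating a deconvolution density estimator. Hall and Lahiri (2008) gave a finer analysis. Dattner, Goldenshluger and Juditsky (2011) and Dattner and Reiser (2013) used direct inversion to obtain minimax rates over Sobolev classes without tail conditions. Dattner, Reiß and Trabs (2016) allowed the common error distribution to be estimated from a separate sample. Recently, Mynbaev, Martins-Filho and Brown (2026) weakened the smoothness required of the target.

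For known heteroscedastic errors $U_j$ with characteristic functions $\varphi_{U_j}$, Delaigle and Meister (2008) showed that density estimation is governed by

$$I_\infty(t)=\sum_{j=1}^n|\varphi_{U_j}(t)|^2 .$$

Wang, Fan and Wang (2010) integrated their estimator over $[-M_n,x]$. When the $m$th derivative of the density is Hölder of order $\alpha$, Theorem 1 of that paper bounds the mean squared error at bandwidth $h$ by a multiple of

$$h^{2(m+\alpha+1)}+F^2(-M_n(1-h))+M_n^{-2m-2}+\frac{M_n}{h\,I_\infty(1/h)} . \tag{1}$$

Thuy and Phuong (2023) studied optimal rates for this problem, again with known errors.

Less is known when the individual error distributions are unavailable. Delaigle and Meister (2008) noted that an unweighted estimator needs only the unordered set of error densities, and they gave a consistent version based on replicates. Staudenmayer, Ruppert and Buonaccorsi (2008), McIntyre and Stefanski (2011) and Nghiem and Potgieter (2018) proposed other density estimators for heteroscedastic errors that are not fully known. The cost of unknown variances has been studied closely for the estimation of a common mean (Compton and Valiant, 2024; Han, Shetty and Shkrob, 2026). We know of no matching upper and lower bounds for deconvolution with an arbitrary list of unknown variances.

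This paper gives such bounds for normal errors with bounded variances and a fixed number of replicates. The answer is obtained by multiplying each term of $I_\infty$ by an explicit discount, which measures how easily that unit is confused with less precise ones. In Section 2 we first sharpen (1) for known errors with bounded first absolute moments. We then state the minimax risk, construct an estimator that does not use the variances, and identify the exact order of its worst-case loss against the oracle. Section 3 works out examples, and Section 4 is a discussion. The proofs are in the Appendix.

## 2. Estimation methods

Let $n\ge2$ and

$$Y_j=X_j+U_j,\qquad j=1,\dots,n, \tag{2}$$

where all the $X_j$ and $U_j$ are independent and the $X_j$ have a common distribution function $F$. We use the following conditions.

1. $F$ belongs to the class $\mathcal F$ of distribution functions whose density satisfies $|f^{(m)}(x)-f^{(m)}(y)|\le C_0|x-y|^\alpha$ for all $x,y$. Here $m\ge0$ is an integer, $0<\alpha\le1$ and $C_0>0$.
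2. $U_j\sim N(0,\sigma_j^2)$, where $\sigma=(\sigma_1,\dots,\sigma_n)\in(0,1]^n$ is nonrandom.
3. We also observe $V_j\sim\sigma_j^2\chi^2_\nu$ for a fixed integer $\nu\ge1$. The $V_j$ are independent of each other and of the variables in (2).

Condition 1 is that of Wang, Fan and Wang (2010). We write $\beta=m+\alpha+1$ for the smoothness of $F$, so that the density has smoothness $a=\beta-1$. Conditions 2 and 3 describe $\nu+1$ readings of $X_j$ with independent $N(0,(\nu+1)\sigma_j^2)$ errors. Then $Y_j$ is their mean, $(\nu+1)V_j$ is their residual sum of squares, and these statistics are sufficient. Any known upper bound on the $\sigma_j$ can be made equal to one by a change of units.

The risk of a possibly randomized estimator $\tilde F$ is

$$\operatorname{Risk}(\tilde F,\sigma)=\sup_{x\in\mathbb R}\ \sup_{F\in\mathcal F}E_{F,\sigma}\{\tilde F(x)-F(x)\}^2 .$$

All our lower bounds also hold at each fixed $x$. We fix an even, infinitely differentiable function $\kappa:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $m,\alpha,C_0,\nu$ and $\kappa$. In particular, they do not depend on $n$ or $\sigma$.

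### 2.1. Known error distributions

We begin with a benchmark that does not need normality. For $0<h\le1$, let

$$\check F_h(x)=\frac12+\frac1\pi\sum_{j=1}^n\int_0^\infty\operatorname{Im}\left[e^{it(x-Y_j)}\left\{\frac{\kappa(t)}{n\varphi_{U_j}(-t)}+\frac{\{\kappa(ht)-\kappa(t)\}\varphi_{U_j}(t)}{I_\infty(t)}\right\}\right]\frac{dt}{t},$$

where a fraction is zero whenever its numerator is zero.

**Proposition 1.** *Assume Condition 1. Let the errors have arbitrary known distributions with $E|U_j|\le1$, and let $I_\infty>0$ on $[0,1/h]$. Then*

$$\sup_xE\{\check F_h(x)-F(x)\}^2\le C\left\{h^{2\beta}+\int_{1/4}^{1/h}\frac{dt}{t^2I_\infty(t)}\right\}.$$

**Remark 1.** The two middle terms of (1) have disappeared. If $I_\infty$ is nonincreasing, the integral is at most $4/I_\infty(1/h)$, so the factor $M_n/h$ has disappeared as well. The proposition is a simple combination of direct inversion, as in Dattner, Goldenshluger and Juditsky (2011), with the weights of Delaigle and Meister (2008). Our main results concern the case in which those weights cannot be computed.

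### 2.2. The minimax risk with unlabelled variances

Say that a scale $s\in(0,1]$ is in class $\ell$ if $2^{-\ell-1}<s\le2^{-\ell}$. Let $\ell_j$ be the class of $\sigma_j$, and put

$$N_\ell=\#\{j:\ell_j=\ell\},\qquad B_\ell=\sum_{i=0}^{\ell}2^{-\nu(\ell-i)}N_i,\qquad \rho_j=\frac{N_{\ell_j}}{B_{\ell_j}}\in(0,1].$$

A unit of class $i\le\ell$ produces $V_j\le4^{-\ell}$ with probability of order $2^{-\nu(\ell-i)}$. Thus $\rho_j$ is small when the class of unit $j$ is outnumbered by less precise units that resemble it. Define

$$I_\nu(t)=\sum_{j=1}^n\rho_j\,e^{-\sigma_j^2t^2},\qquad \mathcal R_\nu(\sigma)=\int_1^\infty\frac{dt}{t^2I_\nu(t)+t^{2\beta+1}} . \tag{3}$$

Define $\mathcal R_\infty(\sigma)$ in the same way from $I_\infty$, that is, with every $\rho_j$ replaced by one.

**Theorem 1.** *Assume Conditions 1–3. For every $n\ge2$ and every $\sigma\in(0,1]^n$,*

$$\inf_{\tilde F}\ \max_{\sigma'\text{ a rearrangement of }\sigma}\operatorname{Risk}(\tilde F,\sigma')\asymp\mathcal R_\nu(\sigma), \tag{4}$$

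$$\inf_{\tilde F}\ \operatorname{Risk}(\tilde F,\sigma)\asymp\mathcal R_\infty(\sigma). \tag{5}$$

*Both infima are over all estimators, including those that depend on $\sigma$.*

**Remark 2.** The oracle in (4) knows the list of variances but not their labels. This is the permutation benchmark of compound decision theory (Hannan and Robbins, 1955). An estimator that treats the units symmetrically has the same risk at all rearrangements. Its risk is therefore at least $c\mathcal R_\nu(\sigma)$ at every single $\sigma$.

### 2.3. An estimator that does not use the variances

We weight $Y_j$ by a function of $V_j$, and we learn a separate weight function for each dyadic band of frequencies. Let $k_n=\lfloor\log_2n\rfloor$ and $L=\lceil2\log_2n\rceil$. For $k\ge0$, put

$$\kappa_k(t)=\kappa(t/2^{k+1})-\kappa(t/2^k),\qquad\Gamma_k=[2^{k-2},2^k],\qquad\mu_k=2^{k(2\beta-1)} .$$

On the positive half-line, $\kappa_k$ vanishes outside $\Gamma_k$.

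*Low frequencies.* Let $\Omega(t,v)=E\cosh(t\sqrt v\,\Theta)$, where $\Theta$ is the first coordinate of a uniform point on the unit sphere of $\mathbb R^\nu$. Set

$$\hat\theta_*=\frac12+\frac1{\pi n}\sum_{j=1}^n\int_0^\infty\kappa(t)\,\Omega(t,V_j)\,\frac{\sin t(x-Y_j)}{t}\,dt .$$

This is the unbiased correction of Stefanski, Novick and Devanarayan (2005) and McIntyre and Stefanski (2011). We use it only for $t\le1/2$.

*Basic weights.* Let $\Delta_\ell=(4^{-\ell-1},4^{-\ell}]$ for integers $\ell<L$, and let $\Delta_L=(0,4^{-L}]$. For $0\le\ell<L$, split $\Delta_\ell$ into two intervals of equal measure under $v^{\nu/2-1}dv$. Let $w_\ell$ equal $1$ on the left interval, $-1$ on the right interval, and $0$ elsewhere. Let $w_L$ be the indicator of $\Delta_L$, and put

$$w_{k\ell}=\frac{w_\ell}{1+4^{k-\ell}},\qquad 0\le k\le k_n,\quad0\le\ell\le L .$$

With $J_r$ denoting the Bessel function of the first kind, define

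$$T_tw(v)=w(v)-v^{1-\nu/2}\int_0^vb_t(v-u)\,w(u)\,u^{\nu/2-1}du,\qquad b_t(v)=\frac{tJ_1(t\sqrt v)}{2\sqrt v}.$$

Lemma 1 shows that $T_tw(V_j)$ is unbiased for $e^{-\sigma_j^2t^2/2}Ew(V_j)$. This provides the denominator for deconvolution.

*Learning the weights.* Put each unit into a training set $\mathcal T$ with probability $1/2$, independently of the other units and of the data. Compute

$$\hat P_\ell=1+\#\{j\in\mathcal T:V_j\in\Delta_\ell\},\qquad\hat A_{k\ell}=\sum_{j\in\mathcal T}T_{2^k}w_{k\ell}(V_j),$$

$$\hat\omega_{k\ell}=\min\left\{1,\max\left(\frac{\hat A_{k\ell}}{\hat P_\ell},\frac1{\hat P_\ell^{1/2}}\right)\right\},\qquad\hat W_k=\sum_{\ell=0}^L\hat\omega_{k\ell}w_{k\ell},\qquad\hat\Lambda_k=\sum_{\ell=0}^L\hat\omega_{k\ell}^2\hat P_\ell .$$

*Inversion.* Let $\hat D_k(t)=\sum_{j\notin\mathcal T}T_t\hat W_k(V_j)$. Retain band $k\le k_n$ if $\hat D_k(2^k)\ge(\mu_k\hat\Lambda_k)^{1/2}$. Discarding frequencies with a small estimated denominator follows Neumann (1997). For a retained band, put

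$$\hat\theta_k=\frac1\pi\int_{\Gamma_k}\kappa_k(t)\,\frac{\sum_{j\notin\mathcal T}\hat W_k(V_j)\sin t(x-Y_j)}{t\,\max\{\hat D_k(t),\hat D_k(2^k)\}}\,dt .$$

The estimator $\hat F(x)$ is the point of $[0,1]$ nearest to $\hat\theta_*+\sum_{k\text{ retained}}\hat\theta_k$. It uses $\beta$ and $\nu$, but not $\sigma$ or $C_0$.

Let

$$\Pi_n=\begin{cases}1,&\beta\ge3/2,\\ (\log n)^{(3-2\beta)/4},&1<\beta<3/2.\end{cases}$$

**Theorem 2.** *Assume Conditions 1–3. For every $n\ge2$ and every $\sigma\in(0,1]^n$,*

$$\operatorname{Risk}(\hat F,\sigma)\le C\,\Pi_n\,\mathcal R_\nu(\sigma).$$

*There is a constant $c>0$ such that $\Pi_n$ may be replaced by one whenever $\mathcal R_\nu(\sigma)\le c(\log n)^{-2}$.*

No estimator has a smaller order of worst-case loss against the oracle.

**Theorem 3.** *Under Conditions 1–3, for all $n\ge2$,*

$$\inf_{\tilde F}\ \sup_{\sigma\in(0,1]^n}\frac{\operatorname{Risk}(\tilde F,\sigma)}{\mathcal R_\nu(\sigma)}\asymp\Pi_n .$$

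**Remark 3.** The theorems separate two costs. Losing the labels changes $\mathcal R_\infty$ into $\mathcal R_\nu$. Losing the list as well costs only a constant, uniformly in $\sigma$, if and only if the density has Hölder order at least $1/2$.

## 3. Examples

If every $\sigma_j=1$, then $I_\nu(t)=ne^{-t^2}$, and (3) gives the familiar order $(\log n)^{-\beta}$. Variances that accumulate at zero behave quite differently. For $g>0$, write

$$\Phi_n(g)=\begin{cases}n^{-1},&g<1,\\ n^{-1}\log n,&g=1,\\ n^{-2\beta/(2\beta+g-1)},&g>1.\end{cases}$$

**Corollary 1.** *Assume Conditions 1–3 with $\sigma_j=(j/n)^{1/\gamma}$, where $\gamma>0$ is fixed. With constants that may also depend on $\gamma$, we have $\mathcal R_\infty(\sigma)\asymp\Phi_n(\gamma)$ and*

$$\operatorname{Risk}(\hat F,\sigma)\asymp\mathcal R_\nu(\sigma)\asymp\begin{cases}\Phi_n(\gamma),&\nu>\gamma,\\ n^{-1}(\log n)^2,&\nu=\gamma=1,\\ (n^{-1}\log n)^{2\beta/(2\beta+\gamma-1)},&\nu=\gamma>1,\\ \Phi_n(2\gamma-\nu),&\nu<\gamma.\end{cases}$$

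In this family the known-variance rate survives exactly when $\nu>\gamma$. For example, take a Lipschitz density and equally spaced variances $\sigma_j^2=j/n$, so that $\beta=\gamma=2$.

| Information on each variance | Optimal order of the mean squared error |
|---|---|
| Two readings | $n^{-2/3}$ |
| Three readings | $(n^{-1}\log n)^{4/5}$ |
| Four or more readings | $n^{-4/5}$ |
| Known exactly | $n^{-4/5}$ |

## 4. Discussion

With two or more normal readings per unit, optimal deconvolution of a distribution function does not require consistent estimates of the individual variances. It is enough to estimate weighted sums of the error characteristic functions. The information that is lost is described by the discounts $\rho_j$.

Theorems 1–3 need normal errors, a known upper bound on the variances, and a distribution of $X_j$ that does not vary with $\sigma_j$. The estimator also uses the smoothness $\beta$. We have not treated adaptation to $\beta$, exact constants or numerical performance. Normality enters the upper bound through the independence of $Y_j$ and $V_j$ and through the corrections $\Omega$ and $T_t$, so other error families would need a different construction.

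## Appendix

### Preliminaries

Let $K$ be the inverse Fourier transform of $\kappa$, and let $K_h=h^{-1}K(\cdot/h)$. The kernel $K$ is a Schwartz function with integral one, and all its moments of positive order vanish. Taylor's formula gives, for $F\in\mathcal F$,

$$\|F*K_h-F\|_\infty\le Ch^\beta,\qquad\|f*K-f\|_\infty\le C. \tag{6}$$

Since $\|f*K\|_\infty\le\|K\|_\infty$, we have $\|f\|_\infty\le C$. Hence the characteristic function $\varphi_X$ of $F$ satisfies $\|\varphi_X\|_2\le C$, and each $Y_j$ has a density bounded by $C$. Plancherel's theorem then gives

$$E\left|\int g(t)e^{it(x-Y_j)}dt\right|^2\le C\int|g|^2,\qquad g\in L^1\cap L^2. \tag{7}$$

Each $t$ lies in at most three of the intervals $\Gamma_k$. Thus $\int|\sum_kg_k|^2\le3\sum_k\int|g_k|^2$ whenever $g_k$ is supported on $\Gamma_k$.

Fix $x$. Fourier inversion gives

$$F*K_h(x)=\frac12+\frac1\pi E\int_0^\infty\kappa(ht)\frac{\sin t(x-X_1)}t\,dt .$$

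Put

$$\theta_*=F*K(x),\qquad\theta_k=\frac1\pi\int_{\Gamma_k}\kappa_k(t)\frac{E\sin t(x-X_1)}{t}\,dt=F*K_{2^{-k-1}}(x)-F*K_{2^{-k}}(x).$$

By (6), $F(x)=\theta_*+\sum_{k\ge0}\theta_k$ and $|\theta_k|\le C2^{-k\beta}$. Therefore, for every set $\mathcal K$ of bands,

$$\Big(\sum_{k\in\mathcal K}|\theta_k|\Big)^2\le C\sum_{k\in\mathcal K}\frac{2^{-k}}{\mu_k}. \tag{8}$$

In particular, omitting all bands $k>k_n$ contributes at most $C/n$ to the squared error.

Next, $\sqrt{V_j}\,\Theta\sim N(0,\sigma_j^2)$ for an independent $\Theta$, so $E\Omega(t,V_j)=e^{\sigma_j^2t^2/2}$. Also $|\kappa(t)\Omega(t,v)-1|\le Cte^{\sqrt v}$ for $0\le t\le1/2$, and $\int_\epsilon^{1/2}t^{-1}\sin(tz)\,dt$ is bounded uniformly in $z$ and $\epsilon\in(0,1/2)$. The $j$th integral in $\hat\theta_*$, restricted to $t\ge\epsilon$, is therefore bounded by $Ce^{\sqrt{V_j}}$. This bound has a uniformly bounded second moment. Fubini's theorem on $[\epsilon,1/2]$ and dominated convergence yield

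$$E\hat\theta_*=\theta_*,\qquad\operatorname{Var}\hat\theta_*\le C/n. \tag{9}$$

Finally, $I_\nu$ is nonincreasing on $[0,\infty)$ and at most $n$. Put $r_k=2^{-k}/\{I_\nu(2^k)+\mu_k\}$. The integral in (3) over $[2^k,2^{k+1}]$ lies between $cr_k$ and $Cr_{k+1}$, so

$$\mathcal R_\nu(\sigma)\asymp\sum_{k\ge0}r_k\ge\frac1{n+1}. \tag{10}$$

The same holds for $\nu=\infty$. Since $\sum_\ell B_\ell\le2n$, the Cauchy–Schwarz inequality gives $\sum_j\rho_j=\sum_{\ell:N_\ell>0}N_\ell^2/B_\ell\ge n/2$. Hence

$$I_\nu(t)\ge\tfrac12ne^{-t^2}. \tag{11}$$

### Proof of Proposition 1

For $0\le t\le1/2$ we have $|\varphi_{U_j}(-t)-1|\le t$, and so $|\kappa(t)/\varphi_{U_j}(-t)-1|\le Ct$. By the argument for (9), the constant $1/2$ and the first fraction in $\check F_h$ together give an unbiased estimator of $\theta_*$ with variance at most $C/n$.

The second fraction gives an unbiased estimator of $F*K_h(x)-\theta_*$. By independence and (7), its variance is at most

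$$C\sum_j\int_{1/4}^{1/h}\frac{|\varphi_{U_j}(t)|^2}{t^2I_\infty(t)^2}\,dt=C\int_{1/4}^{1/h}\frac{dt}{t^2I_\infty(t)} .$$

The last integral is at least $3/n$. The bias bound (6) completes the proof. ∎

### Three lemmas on the weights

Throughout this part, $0\le k\le k_n$. Put $P_\ell=1+\sum_jP(V_j\in\Delta_\ell)$.

**Lemma 1.** *For $0\le\ell\le L$ and $t>0$,*

$$E\,T_tw_\ell(V_j)=e^{-\sigma_j^2t^2/2}Ew_\ell(V_j),\qquad0\le Ew_\ell(V_j)\le P(V_j\in\Delta_\ell).$$

*If $\ell_j\ge\ell$, then also $Ew_\ell(V_j)\ge cP(V_j\in\Delta_\ell)$.*

*Proof.* The series for $J_1$ gives

$$b_t(v)=\sum_{r\ge1}\frac{(-1)^{r-1}(t^2/4)^rv^{r-1}}{r!\,(r-1)!},\qquad\int_0^\infty e^{-zv}b_t(v)\,dv=1-e^{-t^2/(4z)}\quad(z>0).$$

Termwise integration is justified by absolute convergence. The density of $V_j$ is proportional to $v^{\nu/2-1}e^{-zv}$ with $z=1/(2\sigma_j^2)$. The convolution theorem for Laplace transforms proves the identity.

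The inequalities are trivial for $\ell=L$. For $\ell<L$, the variable $(4^\ell V_j)^{\nu/2}$ has density proportional to $\exp(-z4^{-\ell}y^{2/\nu})$. On this scale the two parts of $\Delta_\ell$ are the two halves of $(2^{-\nu},1]$. Translating the left half onto the right half increases $y^{2/\nu}$ by at least a constant $c>0$. The probability of the right half is thus at most $\exp(-cz4^{-\ell})$ times that of the left half. If $\ell_j\ge\ell$, then $z4^{-\ell}\ge1/2$. ∎

**Lemma 2.** *For $\omega\in[0,1]^{L+1}$ and $0<t\le2^k$, let*

$$H_\omega(v)=\sum_{\ell=0}^L\omega_\ell\{1_{\Delta_\ell}(v)+|T_tw_{k\ell}(v)|\}.$$

*Then $H_\omega\le C$ and $\sum_jEH_\omega(V_j)^2\le C\sum_\ell\omega_\ell^2P_\ell$.*

*Proof.* We use $|J_1(z)|\le\min(1,z/2)$, $|J_2(z)|\le1$ and $(J_1(z)/z)'=-J_2(z)/z$ for $z>0$. They give

$$|b_t(v)|\le\min\left(\frac{t^2}4,\frac t{2\sqrt v}\right),\qquad|b_t'(v)|\le\frac{t^2}{4v}.$$

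Write $s=2^{-\ell}$. For $v\le2s^2$, the bound $t^2/4$ gives $|T_tw_\ell(v)-w_\ell(v)|\le Cs^2t^2$.

Suppose $\ell=L$, so that $st\le1/n$. For $v>2s^2$, the bound $t/(2\sqrt v)$ gives $|T_tw_L(v)|\le Cst(s^2/v)^{(\nu-1)/2}\le C/n$. The last term of $H_\omega$ is therefore at most $\omega_L(2\cdot1_{\Delta_L}+C/n)$, which satisfies both assertions.

Suppose $\ell<L$. Then $T_tw_\ell$ vanishes for $v\le s^2/4$. Since $\int w_\ell(u)u^{\nu/2-1}du=0$, for $v>2s^2$ we may replace $b_t(v-u)$ by $b_t(v-u)-b_t(v)$. This difference is at most $s^2t^2/(2v)$ in absolute value. As $s^2t^2\le4^{k-\ell}$, we obtain for all $v>0$

$$|T_tw_{k\ell}(v)|\le C(s^2/v)^{\nu/2}\,1\{v>s^2/4\}.$$

The sum of the terms with $\ell<L$ thus vanishes on $\Delta_L$. On $\Delta_i$, for any integer $i<L$, it is at most

$$C\sum_{\max(i,0)\le\ell<L}\omega_\ell2^{-\nu(\ell-i)}\le C .$$

By the Cauchy–Schwarz inequality, its square is at most $C\sum_\ell\omega_\ell^22^{-3\nu(\ell-i)/2}$, with the same range of summation. A change of scale in the density of $V_j$ gives $P(V_j\in\Delta_i)\le2^{\nu(\ell-i)}P(V_j\in\Delta_\ell)$ for $i\le\ell<L$. Summing over $j$ and $i$ leaves the geometric series $\sum_{i\le\ell}2^{-\nu(\ell-i)/2}$, which proves the lemma. ∎

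Define

$$A_{k\ell}=\sum_je^{-\sigma_j^24^k/2}Ew_{k\ell}(V_j),\qquad\omega_{k\ell}=\frac{A_{k\ell}}{P_\ell}\in[0,1],\qquad S_k=\sum_{\ell=0}^L\frac{A_{k\ell}^2}{P_\ell}.$$

These quantities are unchanged when $\sigma$ is rearranged.

**Lemma 3.** *We have $S_k+1\ge cI_\nu(2^{k+2})$. Consequently,*

$$\sum_{k=0}^{k_n}\frac{2^{-k}}{S_k+\mu_k}\le C\mathcal R_\nu(\sigma). \tag{12}$$

*Proof.* Let $\ell<L$ with $N_\ell\ge1$. Put $z=\sum_{j:\ell_j\ge\ell}P(V_j\in\Delta_\ell)$ and $u=4^{k-\ell}$. Each unit of class $\ell$ falls in $\Delta_\ell$ with probability at least $c$, so $z\ge cN_\ell$. A unit of class $i<\ell$ does so with probability at most $C2^{-\nu(\ell-i)}$, so $P_\ell\le z+CB_\ell$. Lemma 1 gives $A_{k\ell}\ge cze^{-u/2}/(1+u)$. Since $z^2/(z+CB_\ell)$ increases with $z$,

$$\frac{A_{k\ell}^2}{P_\ell}\ge c\,\frac{N_\ell^2}{B_\ell}\,e^{-3u}\ge c\sum_{j:\ell_j=\ell}\rho_je^{-\sigma_j^24^{k+2}} .$$

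For $\ell=L$, use $P(V_j\in\Delta_L)\le2^{-L}/\sigma_j$ and $1-e^{-\sigma_j^24^k/2}\le\sigma_j2^k$. They give

$$2A_{kL}\ge P_L-1-n2^{k-L}\ge P_L-2 .$$

It follows that $1+A_{kL}^2/P_L\ge P_L/4\ge c\,\#\{j:\ell_j\ge L\}$. Adding these bounds proves the first assertion. Since $\mu_k\ge1$, the $k$th term of (12) is then at most $Cr_{k+2}$, and (10) applies. ∎

### Proof of Theorem 1

**Upper bounds.** For (5), apply Proposition 1 with $1/h=\inf\{t\ge1:I_\infty(t)\le t^{2\beta-1}\}$. The variance integral over $[1,1/h]$ is at most $2\mathcal R_\infty$, and the part over $[1/4,1]$ is at most $C/n\le C\mathcal R_\infty$. Also $h^{2\beta}=2\beta\int_{1/h}^\infty t^{-2\beta-1}dt\le C\mathcal R_\infty$.

For (4), let

$$W_k=\sum_\ell\omega_{k\ell}w_{k\ell},\qquad D_k^\circ(t)=\sum_je^{-\sigma_j^2t^2/2}EW_k(V_j).$$

By Lemma 1, $D_k^\circ(t)\ge D_k^\circ(2^k)=S_k$ on $\Gamma_k$. Let $\mathcal K=\{k\le k_n:S_k\ge\mu_k\}$, and consider

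$$\hat\theta_*+\frac1\pi\sum_{j=1}^n\sum_{k\in\mathcal K}W_k(V_j)\int_{\Gamma_k}\frac{\kappa_k(t)\sin t(x-Y_j)}{tD_k^\circ(t)}\,dt .$$

This estimator depends on $\sigma$ only through the unordered list. The double sum is unbiased for $\sum_{k\in\mathcal K}\theta_k$. We have $\sum_jEW_k(V_j)^2\le\sum_\ell\omega_{k\ell}^2P_\ell=S_k$. Applying (7) to each unit conditionally on $V_j$ therefore bounds the variance of the double sum by $C\sum_{k\in\mathcal K}2^{-k}/S_k$. Now (8), (9), (10) and (12) give the upper bound.

**Two hypotheses.** By translation invariance, take $x=0$. As in Fan (1991) and Delaigle and Meister (2008), we perturb a heavy-tailed density. Let $F_0$ be a centred Cauchy distribution whose scale is so large that its density $f_0$ satisfies Condition 1 with $C_0/2$. Let $\Psi$ be a real Schwartz function with $\Psi(0)=1$ whose Fourier transform is supported in $\{2<|t|<4\}$. For $a_k\ge0$ with $\sum_ka_k2^{k\beta}$ below a small constant, set

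$$F_1=F_0+\sum_{k\ge0}a_k\Psi(2^k\cdot),\qquad\delta=F_1'-f_0. \tag{13}$$

Termwise bounds show that $\int\delta=0$, that $|\delta|\le f_0/2$, and that $\delta^{(m)}$ has Hölder constant at most $C_0/2$. Hence $F_1\in\mathcal F$.

For $0<s\le1$, let $p_s$ and $\delta_s$ be the convolutions of $f_0$ and $\delta$ with $N(0,s^2)$. Then $p_s(y)\asymp(1+y^2)^{-1}$ uniformly in $s$. Put $\eta_s=\delta_s/p_s$, so that $|\eta_s|\le1/2$. Let $g_s(y,v)$ be the density under $F_0$ of a pair $(Y,V)$ with scale $s$. Under $F_\vartheta$, $\vartheta\in\{0,1\}$, its density is $g_s(y,v)\{1+\vartheta\eta_s(y)\}$.

The Fourier transform of $\delta_s$ is supported on the disjoint sets $\{2^{k+1}<|t|<2^{k+2}\}$. On the $k$th set, it and its derivative are bounded by $Ca_ke^{-s^2t^2/4}$. By Plancherel's theorem,

$$\tau(s):=\int\eta_s^2p_s\le C\int(1+y^2)\delta_s(y)^2dy\le C\sum_ka_k^22^ke^{-s^24^k}. \tag{14}$$

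**The effect of losing the labels.** Let $\mathbb P_\vartheta$ be the law under $F_\vartheta$ of the pairs $(Y_j,V_j)$ listed in uniformly random order. We claim that the Kullback–Leibler divergence satisfies

$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le C\sum_j\rho_j\tau(\sigma_j). \tag{15}$$

The proof lets imprecise units act as copies of precise ones. This idea comes from the analysis of shuffling in differential privacy by Feldman, McMillan and Talwar (2021). Here the copies have to be tilted, so that one unit can serve all finer classes at once.

Let $u_s(v)=\min\{1,(v/s^2)^{1/4}\}$. The numbers $\bar u=\int u_sg_s$ and $\int g_s/u_s$ depend only on $\nu$, and the second is finite because $\nu/2>1/4$. Suppose $s$ is in class $\ell$ and $s'$ is in class $i<\ell$. Then

$$\frac{g_s}{g_{s'}}\le C(s'/s)^\nu\exp\{-v(s^{-2}-s'^{-2})/2\},$$

and $s^{-2}-s'^{-2}\ge\frac34\,4^\ell$ if $\ell\ge i+2$. Consequently,

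$$2^{-\nu(\ell-i)}\frac{u_sg_s}{g_{s'}}\le C\left\{1(\ell=i+1)+(4^\ell v)^{1/4}e^{-3\cdot4^\ell v/8}\right\}. \tag{16}$$

The sum of the right side over $\ell>i$ is bounded uniformly in $v$.

Abbreviate the subscript $\sigma_j$ to $j$. For units $i$ and $j$, let $\lambda_{ij}=c_12^{-\nu(\ell_j-\ell_i)}/N_{\ell_j}$ if $\ell_j>\ell_i$, and let $\lambda_{ij}=0$ otherwise. By (16), a small constant $c_1\in(0,1)$ ensures that $\sum_j\lambda_{ij}u_jg_j\le g_i/2$. Therefore

$$g_i(1+\vartheta\eta_i)=\tfrac12g_i(1+2\vartheta\eta_i)+\sum_j(\bar u\lambda_{ij})\frac{u_jg_j}{\bar u}+\Big(\tfrac12g_i-\sum_j\lambda_{ij}u_jg_j\Big)$$

is a mixture whose weights do not depend on $\vartheta$. According to the component drawn, call unit $i$ an original, a copy of $j$, or a remainder. Group $j$ consists of the $M_j$ copies of $j$, together with unit $j$ if it is an original.

Reveal the component of every unit, the remainder observations, and the observations of each group in random order. This can only increase the divergence. Given the components, the groups are independent, and only groups that contain an original depend on $\vartheta$.

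Such a group, with $M_j=M$ and observations $(y_r,v_r)_{r=0}^M$, has density

$$\left\{\prod_{r=0}^M\frac{u_j(v_r)g_j(y_r,v_r)}{\bar u}\right\}\frac{\bar u}{M+1}\sum_{r=0}^M\frac{1+2\vartheta\eta_j(y_r)}{u_j(v_r)} .$$

Its likelihood ratio is $1+2\sum_r\zeta_r\eta_j(y_r)$, where $\zeta_r=u_j(v_r)^{-1}/\sum_{r'}u_j(v_{r'})^{-1}$. Under $\vartheta=0$, the $y_r$ are independent with density $p_j$ and are independent of the $v_r$. The chi-squared divergence of the group is thus $4\tau(\sigma_j)E\sum_r\zeta_r^2$.

Now $\zeta_r$ is the conditional probability, given $v_0,\dots,v_M$, that the original is in position $r$. Hence $E\sum_r\zeta_r^2$ is the expected value of $\zeta_r$ at the true position. Since $1/u_j\ge1$, this is at most $(M+1)^{-1}\int g_j/u_j$. The Kullback–Leibler divergence is bounded by the chi-squared divergence, so

$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le C\sum_j\tau(\sigma_j)\,E\frac1{1+M_j}.$$

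The count $M_j$ is a sum of independent indicators with mean $c_1\bar u(\rho_j^{-1}-1)$. Therefore

$$E\frac1{1+M_j}=\int_0^1Ez^{M_j}dz\le\int_0^1e^{-(1-z)EM_j}dz\le\frac2{1+EM_j}\le C\rho_j .$$

This proves (15).

**Choice of the perturbation.** Let $R=\sum_kr_k$ and $a_k=\epsilon r_k/\sqrt R$. Let $k^*$ be the least $k$ with $I_\nu(2^k)\le\mu_k$. For $k<k^*$,

$$a_k2^{k\beta}\le\epsilon\,2^{k\beta}\sqrt{r_k}\le\epsilon\{\mu_k/I_\nu(2^k)\}^{1/2}\le\epsilon(\mu_k/\mu_{k^*-1})^{1/2}.$$

For $k\ge k^*$, the bounds $r_k\le2^{-2k\beta}$ and $R\ge2^{-2k^*\beta}/2$ give $a_k2^{k\beta}\le\sqrt2\,\epsilon\,2^{-(k-k^*)\beta}$. Thus $\sum_ka_k2^{k\beta}\le C\epsilon$, as (13) requires.

We have $F_1(0)-F_0(0)=\epsilon\sqrt R$. By (14) and (15),

$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le C\sum_ka_k^22^kI_\nu(2^k)\le C\sum_k\frac{a_k^2}{r_k}=C\epsilon^2 .$$

For a small constant $\epsilon$, Pinsker's inequality makes the total variation distance at most $1/2$. Le Cam's two-point inequality states that

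$$\max_\vartheta E_{\mathbb P_\vartheta}\{\tilde F(0)-F_\vartheta(0)\}^2\ge\tfrac14\{F_1(0)-F_0(0)\}^2\{1-\operatorname{TV}(\mathbb P_0,\mathbb P_1)\}. \tag{17}$$

Each $\mathbb P_\vartheta$ is an average over the rearrangements of $\sigma$. With (10), this proves the lower bound in (4).

For (5), the divergence between the laws of the ordered samples is at most $\sum_j\tau(\sigma_j)$. The same argument applies with $I_\infty$ in place of $I_\nu$. ∎

### Proof of Theorem 2

Let $\mathcal G$ be generated by $\mathcal T$ and $(V_j)_{j\in\mathcal T}$. Lemmas 1 and 2 give

$$E\hat A_{k\ell}=A_{k\ell}/2,\qquad\operatorname{Var}\hat A_{k\ell}\le CP_\ell,\qquad E\hat P_\ell\le P_\ell. \tag{18}$$

**Step 1: the size of the learned weights.** For $\mathcal A\subset\{0,\dots,L\}$, put $p_{\mathcal A}=\sum_{\ell\in\mathcal A}(P_\ell-1)$. The count $\sum_{\ell\in\mathcal A}(\hat P_\ell-1)$ is a sum of independent indicators with mean $p_{\mathcal A}/2$. By Chernoff's bound, it is below $p_{\mathcal A}/4$ with probability at most $e^{-p_{\mathcal A}/16}$.

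Let $\mathcal E\in\mathcal G$ be the event that this happens for no $\mathcal A$ with $p_{\mathcal A}\ge32L$. Then $P(\mathcal E^c)\le2^{L+1}e^{-2L}\le1/n$. Taking $\mathcal A=\{\ell:P_\ell>4\hat P_\ell\}$ shows that, on $\mathcal E$,

$$\sum_{\ell:P_\ell>4\hat P_\ell}P_\ell\le34L .$$

By construction, $1\le\hat\omega_{k\ell}^2\hat P_\ell\le1+\min(\hat P_\ell,\hat A_{k\ell}^2/\hat P_\ell)$. In particular, $\hat\Lambda_k\ge L+1$. Separating the indices with $P_\ell>4\hat P_\ell$ from the others, and using (18), we get

$$\sum_\ell\hat\omega_{k\ell}^2P_\ell\le C\hat\Lambda_k\ \text{ on }\mathcal E,\qquad E(\hat\Lambda_k1_{\mathcal E})\le CL+4\sum_\ell\frac{E\hat A_{k\ell}^2}{P_\ell}\le C(S_k+L). \tag{19}$$

**Step 2: the signal captured by the learned weights.** Fix $k$ and omit it from $A_{k\ell}$, $\omega_{k\ell}$ and their estimates. Let $A_\ell'\in[0,A_\ell]$ be the part of the sum $A_\ell$ that comes from $j\notin\mathcal T$, and put $d_k=\sum_\ell\hat\omega_\ell A_\ell'$. We show that

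$$P(d_k<cS_k)\le C/S_k. \tag{20}$$

With $\bar P_\ell=\max(\hat P_\ell,P_\ell)$, define

$$\psi_\ell=A_\ell'\min\{\omega_\ell,\max(\hat A_\ell/\bar P_\ell,\bar P_\ell^{-1/2})\}.$$

Then $0\le\psi_\ell\le\hat\omega_\ell A_\ell'$, so $d_k\ge\sum_\ell\psi_\ell$.

By symmetry of the split, $A_\ell'\ge A_\ell/2$ with probability at least $1/2$. By (18), each of the events $\hat P_\ell>8P_\ell$ and $\hat A_\ell<A_\ell/2-C\sqrt{P_\ell}$ has probability at most $1/8$ when $C$ is large. Outside these two events,

$$\max(\hat A_\ell/\bar P_\ell,\bar P_\ell^{-1/2})\ge\frac{\max(\hat A_\ell,\sqrt{P_\ell})}{8P_\ell}\ge c\,\omega_\ell .$$

Thus $\psi_\ell\ge cA_\ell^2/P_\ell$ with probability at least $1/4$, and $E\sum_\ell\psi_\ell\ge cS_k$.

The function $\psi_\ell$ is Lipschitz with constant $\omega_\ell$ in each of its arguments $A_\ell'$, $\hat A_\ell$ and $\hat P_\ell$. This is clear for the first. For the other two, the inner maximum has partial derivatives at most $1/P_\ell$ in absolute value wherever it is below $\omega_\ell\le1$, and $A_\ell'/P_\ell\le\omega_\ell$.

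Resample the pair $(1\{j\in\mathcal T\},V_j)$, and call the new second coordinate $V_j'$. The sum $\sum_\ell\psi_\ell$ changes by at most $H_\omega(V_j)+H_\omega(V_j')+EH_\omega(V_j)$, where $H_\omega$ is taken at $t=2^k$. The Efron–Stein inequality bounds a variance by half the sum of the expected squared changes. With Lemma 2, it gives

$$\operatorname{Var}\sum_\ell\psi_\ell\le C\sum_\ell\omega_\ell^2P_\ell=CS_k .$$

Chebyshev's inequality proves (20).

**Step 3: the conditional risk.** In this step we condition on $\mathcal G$ and work on $\mathcal E$. For $t\in\Gamma_k$, put

$$D_k^*(t)=\sum_{j\notin\mathcal T}e^{-\sigma_j^2t^2/2}\hat W_k(V_j),\qquad\tilde D_k(t)=\max\{\hat D_k(t),\hat D_k(2^k)\}.$$

By Lemma 1, $D_k^*(t)$ and $\hat D_k(t)$ have the same conditional mean $D_k(t)$. This mean is nonincreasing in $t$, and $D_k(2^k)=d_k$.

By Lemma 2 and (19), both are sums of independent, uniformly bounded variables with total variance at most $C\hat\Lambda_k$. Since $\hat\Lambda_k\ge1$, their fourth central moments are at most $C\hat\Lambda_k^2$. Monotonicity of $D_k$ gives

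$$|\tilde D_k(t)-D_k(t)|\le\max\{|\hat D_k(t)-D_k(t)|,\ |\hat D_k(2^k)-d_k|\}.$$

Also, $\sum_{j\notin\mathcal T}\hat W_k(V_j)^2$ has independent terms in $[0,1]$ and mean at most $C\hat\Lambda_k$. It follows that

$$Z_k=\sum_{j\notin\mathcal T}\hat W_k(V_j)^2+2^{-k}\int_{\Gamma_k}(D_k^*-\tilde D_k)^2dt\quad\text{satisfies}\quad E(Z_k^2\mid\mathcal G)\le C\hat\Lambda_k^2. \tag{21}$$

Now condition on all the $V_j$ as well. This fixes the retained bands and leaves the joint law of the $Y_j$ unchanged. By (7), the conditional variance of $\sum_{k\text{ retained}}\hat\theta_k$ is at most

$$C\sum_{k\text{ retained}}2^{-k}Z_k/\hat D_k(2^k)^2. \tag{22}$$

Its conditional bias for $\sum_{k\text{ retained}}\theta_k$ is at most

$$\sum_{k\text{ retained}}\int_{\Gamma_k}|\varphi_X(t)|\,\frac{|D_k^*(t)-\tilde D_k(t)|}{t\,\hat D_k(2^k)}\,dt$$

in absolute value. By the Cauchy–Schwarz inequality and $\|\varphi_X\|_2\le C$, the square of this expression is also bounded by (22).

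Let $e_k=Z_k/\hat D_k(2^k)^2$ if band $k$ is retained, and let $e_k=1/\mu_k$ otherwise. Projection onto $[0,1]$ cannot increase the error, and it makes the error at most one on $\mathcal E^c$. With (8) and (9), we obtain

$$E\{\hat F(x)-F(x)\}^2\le\frac Cn+C\sum_{k=0}^{k_n}2^{-k}E(e_k1_{\mathcal E}). \tag{23}$$

The retention rule implies $e_k\le(1+Z_k/\hat\Lambda_k)/\mu_k$, so $E(e_k\mid\mathcal G)\le C/\mu_k$. Suppose that $d_k^2\ge4\mu_k\hat\Lambda_k$. Then the band is retained whenever $|\hat D_k(2^k)-d_k|\le d_k/2$. Since $\mu_k\ge1$,

$$e_k\le\frac{4Z_k}{d_k^2}+\Big(1+\frac{Z_k}{\hat\Lambda_k}\Big)\frac{4\{\hat D_k(2^k)-d_k\}^2}{d_k^2}.$$

By (21), the fourth-moment bound and the Cauchy–Schwarz inequality, the conditional mean of the right side is at most $C\hat\Lambda_k/d_k^2$. If instead $d_k^2<4\mu_k\hat\Lambda_k$, then $1/\mu_k\le4\hat\Lambda_k/d_k^2$. In both cases,

$$E(e_k\mid\mathcal G)\le C\min(1/\mu_k,\ \hat\Lambda_k/d_k^2)\quad\text{on }\mathcal E .$$

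**Step 4: summation over the bands.** The last display, (19) and (20) give

$$E(e_k1_{\mathcal E})\le C\min\left(\frac1{\mu_k},\frac{S_k+L}{S_k^2}\right).$$

This is at most $C/(S_k+\mu_k)$ unless $\mu_k<S_k<L$. In that exceptional case, bounding the minimum by the geometric mean gives $C(L/\mu_k)^{1/2}/(S_k+\mu_k)$.

For an exceptional band, Lemma 3 and (11) imply $L+1\ge cn\exp(-4^{k+2})$, so that $4^k\ge c\log n$. Hence $\mu_k\ge c(\log n)^{\beta-1/2}$ and $(L/\mu_k)^{1/2}\le C\Pi_n$. The first assertion now follows from (23), (12) and (10).

An exceptional band also satisfies $2^k\le\mu_k<L$. By (12), its existence forces $\mathcal R_\nu(\sigma)\ge c/L^2$. This proves the second assertion. ∎

### Proof of Theorem 3

The upper bound is Theorem 2. For $\beta\ge3/2$, and for bounded $n$, the lower bound follows from (4). Let $1<\beta<3/2$ and let $n$ be large. We use the notation of the proof of Theorem 1. The plan is to hide a small amount of information in each of many randomly chosen classes.

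**A prior on the variances.** Put

$$L_0=\left\lfloor\frac{\log_2n}{4\nu}\right\rfloor,\qquad q=L_0^{(2\beta-3)/4}.$$

Then $q\to0$ and $qL_0\to\infty$. For $L_0<\ell\le2L_0$, let

$$s_\ell=2^{-\ell},\qquad\lambda_\ell=c_22^{-\nu\ell},\qquad Q_\ell=\tfrac12\big(g_*+u_{s_\ell}g_{s_\ell}/\bar u\big),$$

where $g_*$ denotes $g_s$ at $s=1$. By (16), a small constant $c_2$ ensures that $\sum_\ell\lambda_\ell Q_\ell\le g_*$. Note that $n\lambda_\ell\ge c_2\sqrt n$.

Draw independent Bernoulli variables $\xi_\ell$ with mean $q$. Given these, draw the $\sigma_j$ independently, with $\sigma_j=s_\ell$ with probability $\xi_\ell(\lambda_\ell/n)^{1/2}$ and $\sigma_j=1$ otherwise. By Chebyshev's inequality and a union bound, with probability tending to one,

$$\sum_\ell\xi_\ell\ge\tfrac12qL_0,\qquad\tfrac12\xi_\ell\sqrt{n\lambda_\ell}\le N_\ell\le2\xi_\ell\sqrt{n\lambda_\ell}\quad(L_0<\ell\le2L_0). \tag{24}$$

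On this event, $B_\ell\le n2^{-\nu\ell}+C\sqrt{n\lambda_\ell}\le Cn\lambda_\ell$. Every class with $\xi_\ell=1$ thus has $N_\ell^2/B_\ell\ge c$, and so $I_\nu(t)\ge cqL_0$ for $1\le t\le2^{L_0}$. By (11), also $I_\nu(t)\ge\sqrt n/2$ for $t^2\le\frac12\log n$. Splitting the integral (3) at these two points gives

$$\mathcal R_\nu(\sigma)\le\frac2{\sqrt n}+\frac C{qL_0^{3/2}}+2^{-2\beta L_0}\le\frac C{qL_0^{3/2}}. \tag{25}$$

**Two hypotheses.** In (13), keep a single term $a_k=\epsilon2^{-k\beta}$, where $4\log n\le4^k<16\log n$. By (14),

$$\{F_1(0)-F_0(0)\}^2\asymp\epsilon^2L_0^{-\beta},\qquad\tau(s_\ell)\le C\epsilon^2L_0^{1/2-\beta},\qquad\tau(1)\le Cn^{-4}.$$

Let $\mathbb P_\vartheta$ now denote the law of the data under $F_\vartheta$ and the prior. Under $F_1$, replace the density of every unit with $\sigma_j=1$ by $g_*$. This changes $\mathbb P_1$ by at most $n\sqrt{\tau(1)}=o(1)$ in total variation.

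After this change, and given $\xi$, the observations are independent with common density

$$\Big(g_*-\sum_\ell\lambda_\ell Q_\ell\Big)+\sum_\ell\lambda_\ell Q_\ell(1+\xi_\ell h_{\vartheta\ell}),\qquad h_{\vartheta\ell}=\frac{g_{s_\ell}(1+\vartheta\eta_{s_\ell})-g_*}{\sqrt{n\lambda_\ell}\;Q_\ell}.$$

Each $h_{\vartheta\ell}$ has mean zero under $Q_\ell$. It is at least $-1$ for large $n$, since $Q_\ell\ge g_*/2$. The display is therefore a mixture whose weights depend on neither $\xi$ nor $\vartheta$. Using also $Q_\ell\ge u_{s_\ell}g_{s_\ell}/(2\bar u)$ and $\int g_s/u_s\le C$, we obtain in $L^2(Q_\ell)$, for all $\vartheta\in[0,1]$,

$$\|h_{\vartheta\ell}\|^2\le\frac C{n\lambda_\ell},\qquad\|h_{1\ell}-h_{0\ell}\|^2\le\frac{C\tau(s_\ell)}{n\lambda_\ell}. \tag{26}$$

Reveal the component of every observation. With probability tending to one, every component $\ell$ receives at most $2n\lambda_\ell$ observations. Condition on such an allocation. The groups are independent, because the $\xi_\ell$ are independent of each other and of the allocation.

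If group $\ell$ has observations $z_1,\dots,z_M$, its density relative to $Q_\ell^{\otimes M}$ is

$$1-q+q\mathcal L_\vartheta,\qquad\mathcal L_\vartheta=\prod_{r=1}^M\{1+h_{\vartheta\ell}(z_r)\}.$$

Write $h=h_{\vartheta\ell}$ and $\dot h=h_{1\ell}-h_{0\ell}$. By (26) and $M\le2n\lambda_\ell$,

$$\|\partial_\vartheta\mathcal L_\vartheta\|^2=M\|\dot h\|^2(1+\|h\|^2)^{M-1}+M(M-1)\langle\dot h,h\rangle^2(1+\|h\|^2)^{M-2}\le C\tau(s_\ell).$$

The chi-squared divergence of the group is thus at most

$$\frac{q^2}{1-q}\|\mathcal L_1-\mathcal L_0\|^2\le Cq^2\tau(s_\ell).$$

Summing over the $L_0$ groups bounds the conditional Kullback–Leibler divergence by $C\epsilon^2q^2L_0^{3/2-\beta}=C\epsilon^2$. Hence $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le C\epsilon+o(1)$.

Conditioning the prior on (24) changes both laws by $o(1)$. Fix a small $\epsilon$. By (17), every estimator has risk at least $cL_0^{-\beta}$ at some $\sigma$ that satisfies (25). At that $\sigma$,

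$$\frac{\operatorname{Risk}(\tilde F,\sigma)}{\mathcal R_\nu(\sigma)}\ge cqL_0^{3/2-\beta}=cL_0^{(3-2\beta)/4}\asymp\Pi_n .\qquad∎$$

### Proof of Corollary 1

It suffices to consider large $n$. We have $N_\ell\le n2^{-\gamma\ell}$ for all $\ell$, and $N_\ell\ge cn2^{-\gamma\ell}$ when $n2^{-\gamma\ell}\ge C$. Let $\iota=1$ if $\gamma=\nu$ and $\iota=0$ otherwise. Summing a geometric series gives

$$B_\ell\asymp n2^{-\min(\gamma,\nu)\ell}(\ell+1)^\iota\qquad\text{whenever }n2^{-\gamma\ell}\ge1.$$

With $\gamma'=2\gamma-\min(\gamma,\nu)$, it follows that

$$1+I_\nu(t)\asymp1+nt^{-\gamma'}(\log2t)^{-\iota},\qquad t\ge1 .$$

For the upper bound, sum over the classes. For the lower bound, use the class containing $1/t$ if $nt^{-\gamma}\ge C$; otherwise the right side is bounded. In the same way, $1+I_\infty(t)\asymp1+nt^{-\gamma}$.

Inserting these expressions in (3), and splitting the integral where the two terms of its denominator balance, gives the stated orders. All of them are $o((\log n)^{-2})$, so the second assertion of Theorem 2 bounds the risk of $\hat F$ from above. Remark 2 bounds it from below. ∎
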